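# How much dependence can branch swapping create?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary tree with $n$ leaves can be drawn in $2^{n-1}$ ways. The multiscale procedure `treeSeg` controls its false discoveries provided that the drawing is chosen without looking at the data. We determine what happens without this proviso. For every tree and pure Bernoulli noise, with high probability some drawing makes `treeSeg` report at least $n^{1/2-o(1)}$ active nodes. The exponent $1/2$ is exact for perfect and Yule trees. For the critical beta-splitting model of phylogenies the exact exponent is $0.839\ldots$, and for uniform random trees the count has order $n/\log^2 n$. We also find the critical factor by which the scale penalty must be multiplied for the error guarantee to hold in all drawings at once. In the three cases it is $\sqrt2$, $2.495\ldots$, and infinite.

Behr, Ansari, Munk, and Holmes (1) test whether a response depends on a given tree. They list the leaves from left to right and run a likelihood ratio (LR) test on every interval of the list, calibrated as in multiscale change-point inference (2, 3). Swapping the two branches at an inner node changes the list but not the tree. Sections 1E and 2B of their supplement warn that data-driven swapping may invalidate the guarantees, aggregate over random swaps following (4), and report that random swaps change little in simulations. This leaves open how much damage data-driven swapping can do, and what protection against it costs. We answer both questions.

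Choosing a leaf order to fit the data is an established practice (5, 6), and its query complexity has been studied (7). Simulations show that optimized drawings of pairs of trees can mislead (8). On the theoretical side, scans over paths with observations at the nodes are treated in (9), and inference after the tree itself was built from the responses in (10). In our problem the tree is independent of the responses and only its drawing is selected. We are not aware of earlier bounds for this form of selection.

Our proofs use Spitzer's identity (11) and the embedded branching process argument for branching random walks (12). For the critical beta-splitting tree we use the continuous-time description and limiting subordinator of Aldous, Pittel, and Janson (13, 14). The closest extremal problem for that tree is its height (15). There the splits along a path are counted, whereas here each split is weighted by the evidence in the clade that leaves the path.

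## 1. Results

**A. Setting.** Let $T$ be a rooted binary tree with $n$ leaves. For a node $v$, let $T(v)$ be its subtree, $\mathrm{Off}(v)$ its set of leaves (its *clade*), and $n_v=|\mathrm{Off}(v)|$ its *size*. An *ordering* $\pi$ chooses a left and a right child at each inner node. An *interval* is a set of leaves that are consecutive under $\pi$.

A *signal* assigns a success probability to each leaf. It has *active nodes* $v_1,\dots,v_k$, which are inner nodes, if its value at a leaf depends only on the nearest ancestor among $v_1,\dots,v_k$ and the root. We observe independent Bernoulli responses $Y_i$ at the leaves. For a set $I$ of leaves let $L_c(I)=|I|\,\mathrm{KL}(\bar Y_I,c)$ be the log-LR statistic for the value $c$. A signal is *accepted* under $\pi$ if

$$\sqrt{2L_c(I)}\ \le\ q+\kappa\sqrt{2\log(en/|I|)} \tag{1}$$

for every interval $I$ on which it takes a constant value $c$. Let $\hat k^\pi$ be the least number of active nodes of an accepted signal. For $\kappa=1$ and a threshold $q$ determined by the confidence level, this is the `treeSeg` estimate. We allow any fixed $\kappa\ge1$ and any $q\ge0$, and study

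$$K:=\max_\pi \hat k^\pi .$$

Except in Theorem 4, the $Y_i$ are i.i.d. Bernoulli$(p)$ with $p\in(0,1)$ fixed, so every reported node is spurious. We write $K\ge n^{u-o(1)}$ if $\mathbf P(K\ge n^{u-\varepsilon})\to1$ for all $\varepsilon>0$, and $K=n^{u+o(1)}$ if $\log K/\log n\to u$ in probability.

**B. Arbitrary trees.** No tree shape protects against branch swapping.

*Theorem 1.* Let $1\le\kappa<\sqrt2$ and $q=o(\sqrt{\log n})$. For every sequence of trees, $K\ge n^{1-\kappa^2/2-o(1)}$.

The reason is that distant groups of leaves can be made adjacent, so each group needs to supply only half of the required log-LR. The offending intervals can be taken longer than any prescribed power of $\log n$, so discarding the smallest scales does not help.

One remedy is to raise $q$. The amount needed depends on the tree through one number.

*Definition 1.* The *comb number* $\nu(T)$ is the maximum, over root-to-leaf paths and integers $i\ge0$, of the number of nodes on the path whose sibling has size in $[2^i,2^{i+1})$.

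A perfect tree has $\nu=1$ and a caterpillar has $\nu=n-1$.

*Theorem 2.* Let $\kappa=1$. There are constants $c,C>0$, depending only on $p$, such that for every sequence of trees

$$\mathbf P(K\ge1)\to\begin{cases}1&\text{if } q\le c\sqrt{\log n+\nu(T)},\\ 0&\text{if } q\ge C\sqrt{\log n+\nu(T)}.\end{cases}$$

**C. Exact exponents and a penalty that is valid for all orderings.** In Aldous's beta-splitting model (16) with parameter $\beta>-2$, a clade of size $N$ splits into sizes $j$ and $N-j$ with probability proportional to

$$\frac{\Gamma(\beta+j+1)\,\Gamma(\beta+N-j+1)}{j!\,(N-j)!},\qquad 1\le j<N,$$

and the two parts continue independently. The value $\beta=0$ gives the Yule (or Kingman coalescent) shape, and $\beta=-3/2$ gives the uniform tree. The *critical* value $\beta=-1$ approximates the imbalance of many published phylogenies (17). Define

$$H(z)=\int_0^1\frac{1-u^z}{1-u}\,du,\qquad a=\min_{z>0}\frac{1+z}{1-e^{-H(z)}}\approx3.115,$$

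and

$$\kappa_*=\begin{cases}\sqrt2&\text{for deterministic trees and for }\beta>-1,\\ \sqrt{2a}\approx2.496&\text{for }\beta=-1.\end{cases}$$

For random trees, probabilities refer to the tree and the responses jointly.

*Theorem 3.* Let $T$ be deterministic with $\nu(T)=o(\log n)$, or beta-splitting with $\beta\ge-1$. If $1\le\kappa<\kappa_*$ and $q=o(\sqrt{\log n})$, then

$$K=n^{1-\kappa^2/\kappa_*^2+o(1)}.$$

Above $\kappa_*$, overestimation is controlled in finite samples and for all orderings simultaneously.

*Theorem 4.* Let $\kappa>\kappa_*$, and let the true signal have $k$ active nodes and values $p_0,\dots,p_k\in(0,1)$. For all $n$ and all $q\ge0$,

$$\mathbf P\big(\hat k^\pi>k\text{ for some }\pi\big)\le C\,D\,e^{-q^2/(2\kappa^2)}.$$

Here $D=e^{C\nu(T)}$ for a deterministic tree and $D=1$ for beta-splitting trees with $\beta\ge-1$. The constant $C$ depends only on $\kappa$, $\beta$, and $p_0,\dots,p_k$.

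Thus, on perfect and Yule trees, any factor $\kappa>\sqrt2$ and a threshold independent of $n$ allow the user to choose the drawing freely. By Theorem 1, no factor below $\sqrt2$ does so on any sequence of trees.

**D. Strongly unbalanced trees.** Below the critical value of $\beta$, no factor suffices.

*Theorem 5.* Let $-2<\beta<-1$ and $\gamma=-1-\beta$. For every fixed $\kappa\ge1$ and $q=o(\sqrt{\log n})$, the ratio of $K$ to $n/(\log n)^{1/\gamma}$ is bounded away from $0$ and $\infty$ in probability.

The following table collects the main cases. None of the entries depends on $p$.

| Tree | Spurious nodes $K$ for $\kappa=1$ | Critical penalty factor |
|---|---|---|
| Arbitrary | at least $n^{1/2-o(1)}$ | at least $\sqrt2$ |
| Perfect, Yule, all $\beta>-1$ | $n^{1/2+o(1)}$ | $\sqrt2$ |
| Critical, $\beta=-1$ | $n^{0.839\ldots+o(1)}$ | $2.495\ldots$ |
| Uniform, $\beta=-3/2$ | order $n/\log^2n$ | $\infty$ |

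These results concern the worst ordering, so they are consistent with the stability under random swaps observed in (1). We do not quantify the $o(1)$ terms or optimize the constants, and we leave the boundary case $\kappa=\kappa_*$ open.

## 2. Methods

Put $\sigma^2=p(1-p)$, $S(I)=\sum_{i\in I}(Y_i-p)$, $\psi(\theta)=\log \mathbf Ee^{\theta(Y_1-p)}\ge0$, and

$$\ell_\theta(I)=\theta S(I)-|I|\psi(\theta),\qquad L(I):=L_p(I)=\sup_\theta\ell_\theta(I).$$

The function $\ell_\theta(I)$ is additive in $I$ and concave in $\theta$. Pinsker's inequality gives $2S(I)^2\le|I|L(I)$. Positive constants $c,C$ may change from line to line and never depend on $n$ or on the realized tree. "With high probability" means with probability tending to one.

**A. Intervals, paths, and active nodes.** Call a set of leaves *realizable* if it is an interval in some ordering. A *prefix* of $v$ is an initial interval in some ordering of $T(v)$. For a path $P$ of inner nodes, the *side clades* of $P$ are the clades of those children of its nodes that do not lie on $P$.

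*Lemma 1.* Any nonempty union of side clades of $P$ can be made an interval by orienting the nodes of $P$ only. If $P$ descends from $v$, the union can be made a prefix of $v$. Conversely, an interval with endpoints $x\ne y$ is a union of side clades of the path of inner nodes between $x$ and $y$, and a prefix of $v$ is a union of side clades of a path descending from $v$.

*Proof.* On a descending path, put the selected side clades to the left and the others to the right. Any other path consists of a top node and two descending paths. Make the selection a final interval in the left one and an initial interval in the right one.

For the converse, the endpoints are themselves side clades. Every other side clade is an interval containing neither endpoint, so it lies inside or outside the given interval. For a prefix, use the path from $v$ to the parent of its last leaf. □

Call $I$ *violating* if $\sqrt{2L(I)}\ge q+\kappa\sqrt{2\log(en/|I|)}$.

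*Lemma 2.* Fix an ordering $\pi$.

- a) Let $U_1,\dots,U_J$ be disjoint connected sets of nodes. Suppose each contains two intervals that fail Eq. 1 for $c=p$, one with $S>0$ and one with $S<0$. Then $\hat k^\pi\ge J$.
- b) For $n\ge n_0(p)$, $\hat k^\pi$ is at most four times the largest number of disjoint violating intervals.

*Proof.* a) A signal with no active node in $U_j$ takes one value $c$ on the leaves of $U_j$. By monotonicity of KL, the first interval fails Eq. 1 if $c\le p$, and the second fails it if $c\ge p$.

b) For large $n$, violating intervals have at least three leaves, because $L(I)\le C|I|$. Select disjoint violating intervals greedily, by earliest right endpoint. Every violating interval then contains one of the selected right endpoints.

Unless two neighboring leaves are siblings, we can separate them by activating an inner child of their lowest common ancestor. Do this, where possible, at the four gaps nearest to each selected endpoint. Of two consecutive gaps at most one lies between siblings, so every violating interval now contains a separated pair.

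Give the resulting regions distinct values close to $p$. The signal is constant only on nonviolating intervals, and these satisfy Eq. 1 by continuity. □

**B. Pairing distant clades and proof of Theorem 1.** A *skeleton* $\mathcal S$ is a set of inner nodes that contains all ancestors of its members. We use two kinds of *blocks*, each of which *offers* certain sets of leaves.

- A *tip* is a node of $\mathcal S$ with no child in $\mathcal S$. It offers all its prefixes, including its whole clade.
- A *run* is a descending path of nodes that each have exactly one child in $\mathcal S$. It offers the union of the clades of their children outside $\mathcal S$.

Given $\theta,\tau>0$, a block is *positive* if it offers a set with $\ell_\theta\ge\tau$, and *negative* if it offers a set with $\ell_{-\theta}\ge\tau$.

*Lemma 3.* Fix a skeleton with $B$ disjoint blocks. Suppose that, independently across blocks, each is positive with probability at least $\rho$ and negative with probability at least $\rho$. If $\rho B\to\infty$ and

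$$2\sqrt\tau>q+\kappa\sqrt{2\log(en)}, \tag{2}$$

then $K\ge c\rho B$ with high probability.

*Proof.* Contract each block to a vertex of weight one, and give the other nodes of $\mathcal S$ weight zero. Every vertex still has at most two children. Hence, for any integer $d\ge1$, a minimal rooted subtree of weight at least $d$ has weight at most $2d-1$, and removing it leaves a connected tree.

Take $d=\lceil2/\rho\rceil$. Repeated removal with parameter $3d$ gives at least $(B-3d)/(6d)$ disjoint connected groups of weight at least $3d$. One removal with parameter $d$ divides each group into two connected halves of weight at least $d$.

A binomial variable with mean at least $2$ is at least $2$ with probability at least $1/2$. So, with probability at least $1/4$ and independently across groups, the first half contains two positive blocks and the second contains two negative blocks. With high probability at least $c\rho B$ groups succeed in this way.

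No block contains a branch point of $\mathcal S$. Therefore two blocks in the same half lie on a common path within that half. If one of them is a tip, extend the path below it as required by its offered prefix. By Lemma 1, orienting this path makes the union of the two offers an interval. This interval has $L\ge2\tau$ and the required sign of $S$, so it fails Eq. 1 by Eq. 2.

All these paths are node-disjoint, so one ordering realizes all the intervals. Now apply Lemma 2a, where $U_j$ is a successful group together with the subtrees outside $\mathcal S$ that are attached to it. □

*Proof of Theorem 1.* Choose an integer $m=n^{o(1)}$ with $m/\log n\to\infty$, and let $\mathcal S=\{v:n_v\ge m\}$. Each tip has size in $[m,2m)$.

If there are $J$ tips, the nodes with exactly one child in $\mathcal S$ form fewer than $2J$ maximal chains. Cut each chain greedily into runs whose offers have size in $[m,2m)$, leaving fewer than $m$ leaves per chain. If $B_0\ge J$ counts all tips and runs, then $n\le2mB_0+2mJ\le4mB_0$. So $B\ge n/(4m^2)$ of the blocks offer disjoint sets of one common size $m'\in[m,2m)$.

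Fix $u>\kappa^2/2$ and $\varepsilon>0$ with $u+2\varepsilon<1$. Define $\theta>0$ by $m'\sigma^2\theta^2/2=(u+\varepsilon)\log n$, so that $\theta\to0$. For $|I|=m'$, under the tilted law $e^{\ell_\theta(I)}d\mathbf P$, the variable $\ell_\theta(I)$ has mean $(u+\varepsilon+o(1))\log n$ and variance $O(\log n)$. It therefore lies in $[u\log n,(u+2\varepsilon)\log n]$ with tilted probability at least $1/2$. This gives

$$\mathbf P(\ell_\theta(I)\ge u\log n)\ge\tfrac12n^{-u-2\varepsilon},$$

and the same holds for $-\theta$. Lemma 3 with $\tau=u\log n$ yields $K\ge n^{1-u-2\varepsilon-o(1)}$. Let $u\downarrow\kappa^2/2$ and $\varepsilon\downarrow0$. □

**C. A maximal inequality over all orderings.** For a node $u$ in $T(v)$, let $V_\theta(v,u)$ be the sum of $\ell_\theta(\mathrm{Off}(u'))^+$ over the siblings $u'$ of the nodes on the path from $v$ to $u$, with $v$ excluded. For an integer $r\ge1$ put

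$$R^r_\theta(v)=\max\{V_\theta(v,u):u\in T(v),\ n_u\ge r\},$$

with $R^r_\theta(v)=0$ if $n_v<r$. The next result reduces the maximum over orderings to a bound along descending paths.

*Proposition 1.* Let $T$ be deterministic or beta-splitting. Suppose that $b\in(0,1)$, $z\ge0$, and $D\ge1$ satisfy

$$\mathbf P\big(R^r_\theta(v)\ge t\mid n_v\big)\le D\,(n_v/r)^{1+z}e^{-bt} \tag{3}$$

for all $v,\theta,t$ and $1\le r\le n_v$. Then for every $A>2(1+z)/b$ there is $C=C(p,b,z,A)$ such that, for all real $x$,

$$\mathbf P\big(L(I)\ge A\log(en/|I|)+x\text{ for some realizable }I\big)\le CD\,e^{-x/A}. \tag{4}$$

*Proof.* Choose $\varepsilon>0$ with $b(1-6\varepsilon)A>2(1+z)$. We may assume that $x$ exceeds a large constant. Write $f(y)=A\log(en/y)+x$, and note that $yf(y)$ increases on $(0,n]$.

On the event in Eq. 4, take a *smallest* realizable $I$ with $L(I)\ge f(|I|)$. Then $|I|\ge2$. Let $m$ be the power of two with $m\le|I|<2m$, so that $L(I)\ge\tau:=A\log(n/m)+x$.

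*Step 1: finitely many values of $\theta$ suffice.* Let $\delta=S(I)/|I|$ and $\psi^*(\cdot)=\mathrm{KL}(p+\cdot,p)$. Choose $\delta'$ between $0$ and $\delta$ with $|I|\psi^*(\delta')=(1-\varepsilon/2)\tau$. Since $\psi^*(\delta')\le(1-\varepsilon/2)\psi^*(\delta)$, the point $\delta'$ lies in a compact subinterval of $(-p,1-p)$ that depends only on $p$ and $\varepsilon$. Hence $\theta'=(\psi^*)'(\delta')$ satisfies $c\le|\theta'|\sqrt{m/\tau}\le C$, and

$$\ell_{\theta'}(I)\ge|I|(\theta'\delta'-\psi(\theta'))=(1-\varepsilon/2)\tau.$$

Concavity gives $\ell_{\lambda\theta'}\ge\lambda\ell_{\theta'}$ for $\lambda\in[0,1]$. Rounding toward zero on a geometric grid, we obtain a finite set $\mathcal G=\mathcal G(p,\varepsilon)$ and a value $\theta\in\sqrt{\tau/m}\,\mathcal G$ with $\ell_\theta(I)\ge(1-\varepsilon)\tau$.

*Step 2: much smaller sets contribute little.* Let $g=\max_{g'\in\mathcal G}|g'|$, fix $\eta\in(0,1/4)$ with $2g\sqrt\eta\le\varepsilon$, and set $r=\lceil\eta m\rceil$. We claim that

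$$\ell_\theta(J)\le\varepsilon\tau\quad\text{for every realizable }J\text{ with }|J|<2r. \tag{5}$$

If $r=1$, then $\ell_\theta(J)\le L(J)\le C\le\varepsilon\tau$. Otherwise $|J|<4\eta m<|I|$, and minimality of $I$ gives

$$2S(J)^2\le|J|f(|J|)\le4\eta m\Big(\tau+A\log\frac e{4\eta}\Big)\le8\eta m\tau,$$

because $x$ is large. Then $\ell_\theta(J)\le|\theta S(J)|\le2g\sqrt\eta\,\tau$, which proves Eq. 5.

*Step 3: every prefix $J$ of a node $v$ satisfies $\ell_\theta(J)\le R^r_\theta(v)+2\varepsilon\tau$.* For $n_v<2r$ this follows from Eq. 5. Otherwise let $u$ be the lowest ancestor of the last leaf of $J$ with $n_u\ge2r$. Let $u_1$ be the child of $u$ containing that leaf, and $u_2$ the other child.

The set $J$ consists of some of the clades counted in $V_\theta(v,u)$, a prefix of $u_1$, and possibly $\mathrm{Off}(u_2)$. Eq. 5 covers the prefix of $u_1$, and it covers $\mathrm{Off}(u_2)$ if $n_{u_2}<2r$. If $n_{u_2}\ge2r$, follow larger children from $u_2$ to a node $u_3$ of size in $[r,2r)$. Then $\ell_\theta(\mathrm{Off}(u_2))\le V_\theta(u_2,u_3)+\varepsilon\tau$, and

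$$V_\theta(v,u)+V_\theta(u_2,u_3)\le V_\theta(v,u_3)\le R^r_\theta(v).$$

*Step 4: union bound.* Let $w$ be the lowest common ancestor of $I$, with children $w_1,w_2$. The set $I$ is the union of a prefix of $w_1$ and a prefix of $w_2$. Therefore

$$R^r_\theta(w_1)+R^r_\theta(w_2)\ge t:=(1-5\varepsilon)\tau. \tag{6}$$

We bound the probability that Eq. 6 holds for some $w$, with $m$ and $\theta$ fixed. If a child has size below $r$, Eq. 6 implies $R^r_\theta(\mathrm{root})\ge t$. This single event has probability at most $D(n/r)^{1+z}e^{-bt}$.

Otherwise the two terms are independent given the two sizes. Splitting according to the integer part of the first term bounds the conditional probability by

$$C(1+t)D^2(n_{w_1}n_{w_2}/r^2)^{1+z}e^{-bt}.$$

Every tree satisfies $\sum_wn_{w_1}n_{w_2}=\binom n2$. Summing over $w$ and the values of $\theta$, we find that scale $m$ contributes at most

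$$CD^2(n/m)^{2(1+z)}e^{-b(1-6\varepsilon)\tau}.$$

By the choice of $\varepsilon$, the sum over powers of two $m\le n$ is at most $CD^2e^{-2x/A}$. A probability is at most its square root, so Eq. 4 follows. □

**D. Verification of the path bound.** Let $X_j$ denote $\ell_\theta$ evaluated on $j$ observations. This is a random walk, and $e^{X_j}$ is a martingale. Fix $b\in(0,1)$ and put $w(j)=\mathbf Ee^{bX_j^+}$. We may assume $\theta\neq0$.

With $\vartheta=\min(\theta^2,1)$ we have

$$w(j)-1\le\min\{\mathbf E(e^{X_j}-1)^+,\ \mathbf Ee^{bX_j}\}\le\min\{\sqrt{\vartheta j},\ e^{-c\vartheta j}\}. \tag{7}$$

Indeed, the first expectation is a total variation distance. It is at most $1$, and by Pinsker's inequality at most $\sqrt{j\psi(\theta)/2}\le\sqrt{j\theta^2}$. The second equals $\exp\{-j(b\psi(\theta)-\psi(b\theta))\}$. The function $b\psi(\theta)-\psi(b\theta)$ increases as $\theta$ moves away from zero, and near zero it is asymptotic to $b(1-b)\sigma^2\theta^2/2$.

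Eq. 7 gives $w(j)\le2$ and, uniformly in $\theta$,

$$\sum_{i\ge0}g_i\le C,\qquad\text{where } g_i:=\max_{2^i\le j<2^{i+1}}(w(j)-1). \tag{8}$$

Next let $M=\sup_{j\ge0}X_j$. Spitzer's identity (11) states that the maximum of a random walk with negative drift is compound Poisson, with Lévy measure $\sum_jj^{-1}\mathbf P(X_j\in\cdot)$ on $(0,\infty)$. Thus, for real $u$,

$$\sum_{j\ge1}\frac{\mathbf Ee^{uX_j^+}-1}{j}=\log\mathbf Ee^{uM}. \tag{9}$$

The steps of $X$ are at most $|\theta|$, and $e^{X_j}\to0$. Optional stopping at the first passage above $x>0$ therefore gives

$$e^{-x-|\theta|}\le\mathbf P(M\ge x)\le e^{-x}. \tag{10}$$

In particular, $\sum_j(w(j)-1)/j\le-\log(1-b)$.

In a beta-splitting tree, the clade sizes along the path to a uniformly chosen leaf form a Markov chain, the *tagged chain*. Let $\mathsf p_N(j)$ be its probability of moving from $N$ to $N-j$, which means shedding a clade of size $j$. Size-biasing the splitting law and using $\Gamma(\beta+j+1)/j!\asymp j^\beta$ gives

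$$\mathsf p_N(j)\ \begin{cases}\asymp j^\beta(N-j)^{\beta+1}N^{-2\beta-2},&\beta>-1,\\ =1/(j\,h_{N-1}),&\beta=-1,\\ \asymp j^{-1-\gamma}(1-j/N)^{-\gamma},&\beta=-1-\gamma<-1,\end{cases} \tag{11}$$

where $h_N=\sum_{j\le N}1/j$ and $\asymp$ denotes equality up to factors depending on $\beta$.

*Lemma 4.* Eq. 3 holds in the following cases.

- a) For deterministic $T$, with any $b<1$, $z=0$, and $D=e^{C\nu(T)}$.
- b) For $\beta>-1$, with any $b<1$, $z=0$, and a constant $D$.
- c) For $\beta=-1$, with any $z>0$, $b<1-e^{-H(z)}$, and a constant $D$.

*Proof.* a) If $R^r_\theta(v)\ge t$, then at least $r$ leaves $x$ have $V_\theta(v,x)\ge t$. So it suffices to show $\mathbf Ee^{bV_\theta(v,x)}\le D$ for a uniform leaf $x$ of $T(v)$. Let $\nu_i$ count the clades of size in $[2^i,2^{i+1})$ shed on the way to $x$. The shed clades are disjoint, so

$$\mathbf E\big(e^{bV_\theta(v,x)}\mid T,x\big)\le\exp\Big(\sum_ig_i\nu_i\Big).$$

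Now use Eq. 8 and $\nu_i\le\nu(T)$.

b) By the last display, Eq. 8, and Jensen's inequality, it suffices to bound each exponential moment of $\nu_i$ uniformly in $i$ and $n_v$.

By Eq. 11, a step from $N$ has size at most $y$ with probability at most $C(y/N)^{\beta+1}$. Each step therefore removes a fixed fraction of the leaves with probability at least $1/2$, and the expected number of visits to any range $[y,2y)$ is bounded.

Fix an integer $Q$ and sum over dyadic ranges. From any starting state, the probability of ever making a step smaller than $2^{i+1}$ from a state of at least $Q2^i$ is at most $CQ^{-\beta-1}$. Below $Q2^i$, at most $Q$ steps of size at least $2^i$ are possible. The Markov property gives $\mathbf P(\nu_i\ge Q+l)\le(CQ^{-\beta-1})^l$. Since $Q$ is arbitrary, the claim follows.

c) Eqs. 9 and 10 give, uniformly in $\theta$,

$$\sum_{j<N}\frac{w(j)(1-j/N)^z-1}{j}\le-\log(1-b)-\sum_{j<N}\frac{1-(1-j/N)^z}{j}.$$

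The last sum tends to $H(z)$, so the right side is negative for all $N$ above some $N_0$.

Let $N_l$ be the tagged chain and $V_l$ the value of $V_\theta$ accumulated in $l$ steps. Let $J_l\le N_0$ count the steps taken so far from states of size at most $N_0$. Since $w\le2$, the process $N_l^ze^{bV_l}2^{-J_l}$ is a supermartingale. By the maximal inequality, the probability that $N_l\ge r$ and $V_l\ge t$ for some $l$ is at most $2^{N_0}(n_v/r)^ze^{-bt}$. If $R^r_\theta(v)\ge t$, this happens for at least $r$ of the $n_v$ leaves, which gives Eq. 3. □

We also need a crude height bound for $\beta=-1$. Each step of the tagged chain at least halves the size with probability at least $1/(2h_n)$, and at most $\log_2n$ halvings can occur. A binomial tail bound and a union bound over leaves give

$$\mathbf P(\text{height of }T>\log^3n)\le ne^{-c\log^2n}\quad\text{for large }n. \tag{12}$$

**E. Proofs of Theorems 2 and 4 and of the upper bound in Theorem 3.** By Lemma 4, Eq. 4 holds for every $A>\kappa_*^2$.

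*Proof of Theorem 2.* For the second assertion, use Eq. 4 with $A=3$ and $x=C(\log n+\nu)$. With high probability all realizable sets have $L(I)\le C(\log n+\nu)$, so the constant signal is accepted in all orderings.

For the first assertion, fix a large constant $C_0$. If $\nu\le C_0\log n$, use the proof of Theorem 1 with $u=3/4$ and $\varepsilon=1/16$. Eq. 2 holds when $c$ is small enough.

If $\nu>C_0\log n$, take a descending path with $\nu$ side clades of size in $[m,2m)$. Divide it into two paths that each carry at least $\lfloor\nu/2\rfloor$ of them. For $\theta=\pm m^{-1/2}$, each such clade has $\ell_\theta\ge c_1$ with probability at least $c_1$, where $c_1=c_1(p)>0$. For large $m$ this follows from the central limit theorem. For bounded $m$, consider the event that all responses equal $1$, or all equal $0$.

By independence and Lemma 1, with high probability the two paths produce intervals with opposite signs of $S$ and $L\ge c_1^2\nu/4$. Both fail Eq. 1 if $C_0$ is large and $c$ is small. Apply Lemma 2a with $U_1=T$. □

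*Proof of Theorem 4.* If $\hat k^\pi>k$, then the true signal is rejected under $\pi$. So for some $j$ there is a realizable set $I$ on which the signal equals $p_j$ and

$$L_{p_j}(I)\ge\kappa^2\log(en/|I|)+q^2/2.$$

For each $j$, replace the responses at leaves with other values by fresh Bernoulli$(p_j)$ variables. Apply Eq. 4 with $A=\kappa^2$ and $x=q^2/2$, and sum over $j$. □

*Proof of the upper bound in Theorem 3.* Call an inner node $w$ *bad* if it is the lowest common ancestor of a violating realizable set. An interval with lowest common ancestor $w$ spans the gap between the two child clades of $w$. Disjoint intervals therefore have distinct lowest common ancestors. By Lemma 2b, $K$ is at most four times the number of bad nodes.

Let $A>\kappa_*^2$, so that $A>\kappa^2$. A violating set $I\subset\mathrm{Off}(w)$ satisfies

$$L(I)\ge\kappa^2\log(en)-A\log|I|=A\log(en_w/|I|)+\big[\kappa^2\log(en)-A\log(en_w)\big].$$

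Eq. 4, applied to $T(w)$, gives $\mathbf P(w\text{ bad}\mid n_w)\le CDn_wn^{-\kappa^2/A}$.

The sum $\sum_wn_w$ equals $n$ times the mean leaf depth. This depth is at most $\nu(T)(1+\log_2n)$ for deterministic trees. Its expectation is $O(\log n)$ for $\beta>-1$ by the proof of Lemma 4b, and $O(\log^3n)$ for $\beta=-1$ by Eq. 12. Since $D=n^{o(1)}$, we obtain $\mathbf EK\le n^{1-\kappa^2/A+o(1)}$. Apply Markov's inequality and let $A\downarrow\kappa_*^2$. □

**F. Proof of the lower bound in Theorem 3.** When $\kappa_*=\sqrt2$, this is Theorem 1, applied conditionally on the tree. For $\beta=-1$ we show that the constant $a$ is attained along some path. By Eq. 11, clades of size $j$ are shed at a rate proportional to $1/j$, which is exactly the weight in Spitzer's identity. As a result, the evidence collected along a path converges to a gamma process.

*Lemma 5.* Let $\beta=-1$, $0<a'<a$, $0<\mu<1$, and $\theta=\pm1/\log n$. There is $\rho>0$ such that, for large $n$, a tree whose size lies in $[n^\mu,n]$ has a prefix with $\ell_\theta\ge a'\mu\log n$ with probability at least $\rho$.

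*Proof.* As in (13, 14), let a clade of size $N$ split at rate $h_{N-1}$. The tagged size $N_t$ then jumps down by $j<N_t$ at rate $1/j$. Put $m=\lfloor\log^3n\rfloor$. Define the *score* $Z_t$ as the sum of $\ell_\theta^+$ over the clades of size at most $m$ shed up to time $t$.

*Step 1: the limit process.* Let $\xi$ and $G$ be independent subordinators with

$$\mathbf Ee^{-\lambda\xi_t}=e^{-tH(\lambda)},\qquad\mathbf Ee^{-uG_t}=(1+u)^{-t}.$$

Fix $t,\delta>0$. We claim that, along any sequence of initial sizes $s\in[n^\delta,n]$,

$$(\log(s/N_t),\,Z_t)\Rightarrow(\xi_t,G_t). \tag{13}$$

For $\lambda,u>0$, the generator multiplies the function $(N/s)^\lambda e^{-uZ}$ by

$$-\sum_{j<N}\frac{1-(1-j/N)^\lambda}{j}-\sum_{j\le m,\ j<N}(1-j/N)^\lambda\,\frac{1-\mathbf Ee^{-uX_j^+}}{j}.$$

Uniformly in $N\ge n^{\delta/2}$, the first sum tends to $H(\lambda)$ and the second to $\log(1+u)$. To see the latter, note that $m/N\to0$ and

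$$\sum_{j>m}\mathbf P(X_j>0)/j\le\sum_{j>m}e^{-c\theta^2j}/j\to0.$$

By Eq. 9 the second sum is therefore $-\log\mathbf Ee^{-uM}+o(1)$, and by Eq. 10 the maximum $M$ converges to a standard exponential variable.

For $N<n^{\delta/2}$, the multiplier is $O(\log n)$ and the function is at most $n^{-\lambda\delta/2}$. Hence $\phi(t)=\mathbf E[(N_t/s)^\lambda e^{-uZ_t}]$ satisfies

$$\phi'=-(H(\lambda)+\log(1+u))\,\phi+o(1)$$

uniformly in time, with $\phi(0)=1$. The Laplace transforms converge, which proves Eq. 13.

*Step 2: favorable lineages are numerous.* Let $z$ attain the minimum that defines $a$, and put $x=H'(z)$ and $y=e^{H(z)}$. The first-order condition is $(1+z)x=y-1$, which gives $y/x=a$.

Take $y'\in(1,y)$ and tilt the law by $\exp\{-z\xi_t+(1-1/y')G_t\}$, a variable with mean $(y'/y)^t$. Under the tilt, $\xi_t/t\to x$ and $G_t/t\to y'$ in probability. Undoing the tilt shows that, for $x_1>x$ and $0<y_1<y'$,

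$$\liminf_{t\to\infty}\frac1t\log\mathbf E\big[e^{\xi_t};\ \xi_t<x_1t,\ G_t>y_1t\big]\ge(y-1-\log y)-(y'-1-\log y')>0.$$

Choose $y',x_1,y_1$ with $y_1/x_1>a'$, and then fix $t$ so that this expectation exceeds $3$. Finally, fix $\delta>0$ with $(y_1/x_1)(\mu-\delta)>a'\mu$.

*Step 3: an embedded branching process.* Start from a clade of size $s\in[n^\delta,n]$. Its *successors* are the clades alive $t$ time units later that have size above $se^{-x_1t}$ and have gained a score above $y_1t$. Their number $W$ is at most $Q=e^{x_1t}$. By Eq. 13 and the portmanteau theorem, for large $n$ and all such $s$,

$$\mathbf EW=\mathbf E\big[s/N_t;\ \log(s/N_t)<x_1t,\ Z_t>y_1t\big]\ge2.$$

With $\rho=Q^{-2}$ it follows that

$$\mathbf E(1-\rho)^W\le1-2\rho+\rho^2Q^2/2\le1-\rho. \tag{14}$$

A successor has more than $m$ leaves, so it is disjoint from every clade whose responses have been used so far. Given their sizes, the successors therefore evolve independently and with fresh responses.

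Starting from size at least $n^\mu$, all sizes stay at least $n^\delta$ for $l=\lfloor(\mu-\delta)\log n/(x_1t)\rfloor$ generations. By induction using Eq. 14, generation $l$ is nonempty with probability at least $\rho$. A lineage that reaches it has total score at least $ly_1t\ge a'\mu\log n$. By Lemma 1, the clades that contribute positively to this score form the required prefix. □

Now let $\kappa^2/(2a)<\mu<1$, and choose $a'<a$ with $a'\mu>\kappa^2/2$. Put $s=\lceil n^\mu\rceil$. Reveal the splits of all clades of size at least $2s$. Let $v_1,\dots,v_B$ be the nodes of size in $[s,2s)$ at which this exploration stops. Their subtrees are conditionally independent critical trees.

Every node of size at least $2s$ is an ancestor of some $v_i$, as one sees by following larger children. Each such node has at most two unexplored children, with fewer than $4s$ leaves in total. Thus $n\le4sB\cdot\mathrm{height}(T)$, and Eq. 12 gives $B\ge n^{1-\mu-o(1)}$ with high probability.

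Apply Lemma 3 to the skeleton formed by the $v_i$ and their ancestors, with the $v_i$ as tips and $\tau=a'\mu\log n$. Lemma 5 supplies a constant $\rho$, so $K\ge n^{1-\mu-o(1)}$. Let $\mu\downarrow\kappa^2/(2a)$. □

**G. Proof of Theorem 5.** Here $0<\gamma<1$. By Eq. 11, a step $N\to N'$ of the tagged chain satisfies

$$\mathbf P(N'=N-1)\ge c,\qquad\mathbf E(N-N')\le CN^{1-\gamma},\qquad\mathbf P(N'\le y)\asymp y^{1-\gamma}/N, \tag{15}$$

the last for $1\le y\le N/2$.

*Lower bound.* Let $h=\lceil C_1\log n\rceil$. By the first part of Eq. 15, a given stretch of $h$ steps exists and sheds fewer than $ch$ single leaves with probability at most $e^{-ch}$. Take a union bound over leaves and starting positions. For large $C_1$, with high probability every descending path of $h$ inner nodes has at least $ch$ single-leaf side clades.

Let $s=\lceil Qh^{1/\gamma}\rceil$ and $\eta\in(0,1/2)$. Condition on the state from which the tagged chain first enters $[1,s]$, and compare $y=\eta s$ with $y=s/2$ in Eq. 15. The chain lands at or below $\eta s$ with probability at most $C\eta^{1-\gamma}$. From a state $N>\eta s$, it loses half its size within $2h$ steps with probability at most $ChN^{-\gamma}\le C(\eta Q)^{-\gamma}$.

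Given $\varepsilon>0$, choose $\eta$ and then $Q$ so that these two bounds sum to at most $\varepsilon$. By Markov's inequality, with probability at least $1-2\varepsilon$, half of the leaves have at least $2h$ inner ancestors of size at most $s$. There are then at least $n/(2s)$ disjoint clades that each contain a descending path of $2h$ inner nodes.

On the upper half of such a path, collect the single-leaf side clades with response $1$. On the lower half, collect those with response $0$. With conditional probability at least $1/2$, independently across clades, both sets have $L\ge ch$, where $c$ does not depend on $C_1$. For large $C_1$, both fail Eq. 1. Lemmas 1 and 2a give $K\ge n/(8s)$ with probability at least $1-2\varepsilon-o(1)$.

*Upper bound.* We first count nodes with tall subtrees. Group the sizes into classes $[y,3y/2)$ with $y=(3/2)^i$. A node has at most one child in its own class. In a tree of size $s$, the nodes of a class therefore form at most $s/y$ descending chains.

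A chain ends at any split whose parts both hold at least a third of the leaves, and such a split has probability at least $cy^{-\gamma}$. So, given the top nodes of the chains, each length is dominated by a geometric variable of mean $Cy^\gamma$. For an integer $l>1/\gamma$, the height of a tree of size $s$ thus has $L^l$ norm at most

$$\sum_{y\le s}C(s/y)^{1/l}y^\gamma\le Cs^\gamma.$$

Let $F_h$ count the nodes of $T$ whose subtree has height at least $h$. Markov's inequality gives

$$\mathbf EF_h\le C\sum_yny^{\gamma-1}\min\{1,(y^\gamma/h)^l\}\le Cnh^{1-1/\gamma}. \tag{16}$$

Now put $h=\lfloor(\log_2n)/32\rfloor$. Consider any family of disjoint violating intervals in any ordering, and attach to each the path between its endpoints. We distinguish three cases.

- At most $\sqrt n$ of the intervals have more than $\sqrt n$ leaves.
- Consider intervals with at most $\sqrt n$ leaves whose path has at most $4h$ nodes. By Lemma 1 there are at most $n\,2^{4h+1}2^{4h+1}\le4n^{5/4}$ such sets over all orderings. A violation requires $L\ge\frac12\log n$, which has probability at most $2n^{-1/2}$ by Chernoff's bound. The expected number of violating sets of this kind is at most $8n^{3/4}$.
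- If the path has more than $4h$ nodes, it contains at least $h$ nodes $v$, other than its top, that are counted by $F_h$. The interval then spans one of the two boundary gaps of $\mathrm{Off}(v)$. Each $v$ serves at most two disjoint intervals, so this case contributes at most $2F_h/h$ intervals.

None of these three bounds depends on the ordering. Lemma 2b and Eq. 16 give $\mathbf EK\le Cn/(\log n)^{1/\gamma}$. □
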